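# Arbitrary Order and Exponential Convergence of an Interior Penalty Method with Box Constraints for State-Constrained Optimal Control with a Nondegenerate Free Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider distributed control of the Poisson equation with a pointwise state constraint on a Lipschitz polygon or polyhedron in $\mathbb R^n$, $n=2,3$. We construct a symmetric interior penalty method that takes its enrichment functions from the previously computed control, and whose discrete problems are quadratic programs with box constraints. We assume that the data are smooth and that the free boundary is smooth, closed and nondegenerate. The active set may consist of regions, of hypersurfaces, or of both. Started from a low order solution, the method converges with order $k-1$ for every degree $k\ge5$, using $O(h^{-n}|\ln h|^{n-1})$ unknowns. If the data and the free boundary are analytic, then raising the degree on a sufficiently fine graded mesh gives the error $\exp(-bN^{1/(2n-1)})$ with $N$ unknowns. All integrals are assumed to be evaluated exactly.

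**Keywords:** Elliptic Optimal Control, Pointwise State Constraints, Symmetric Interior Penalty Methods, Free Boundaries, Exponential Convergence

**MSC 2010:** 49M25, 65K15, 65N15, 65N30

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a bounded Lipschitz polygon or polyhedron, not necessarily convex. Given $\beta>0$ and functions $y_d$ and $\psi$ with $\psi>0$ on $\partial\Omega$, we seek (cf. [10])

$$
(\bar y,\bar u)=\operatorname*{argmin}\ \frac12\big[\|y-y_d\|_{L_2(\Omega)}^2+\beta\|u\|_{L_2(\Omega)}^2\big]\tag{1.1}
$$

among the pairs $(y,u)\in H^1_0(\Omega)\times L_2(\Omega)$ that satisfy

$$
-\Delta y=u\quad\text{and}\quad y\le\psi\quad\text{in }\Omega.\tag{1.2}
$$

We denote the gap by $w=\psi-\bar y$, the active set by $\mathscr A=\{w=0\}$, and the free boundary by $\Gamma=\partial\mathscr A$.

**Remark 1.1.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Omega)$, $\|\cdot\|_E$ for the norm of $L_2(E)$, and $\|\cdot\|_{\infty,E}$ for the norm of $L_\infty(E)$. Also $t_+=\max(t,0)$.

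Eliminating $u$ turns (1.1)–(1.2) into a fourth order variational inequality for $y$. Finite element methods for either formulation converge with at most first order in the general theory [8, 9, 11]. Brenner, Gedicke and Sung [7] discretized the variational inequality by a symmetric interior penalty (SIP) method, which leads to quadratic programs with box constraints and an explicit system matrix. In two dimensions, under additional assumptions that include a smooth free boundary, they proved convergence of every order below $3/2$ (see also [6]). They concluded by suggesting that discontinuous Galerkin methods might give higher order methods with box constraints on general polyhedra.

The obstruction is the free boundary. The optimal control typically has a kink along $\Gamma$, and then it does not belong to $H^{3/2}$. Indeed, cubic elements performed like quadratic ones in [7]. Curved free boundaries also limit the observed rates of $hp$ methods for the membrane obstacle problem [4, 24]. To our knowledge, no published estimate for the control in (1.1)–(1.2) goes beyond order $3/2$ in the presence of such a kink.

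Our goal is to remove this limit while keeping the box constraints. We make the following assumptions.

**(A1)** The functions $y_d$ and $\psi$ belong to $C^\infty(\bar\Omega)$, and $\Gamma$ is a nonempty compact $C^\infty$ hypersurface without boundary, possibly with several components.

We call a component of $\Gamma$ *thick* if $\mathscr A$ fills one side of it. Otherwise $\mathscr A$ coincides with $\Gamma$ near this component, and we call it *thin*.

**(A2)** The normal derivative of $\bar u$ has a nonzero jump at every point of $\Gamma$.

**(A3)** We have $\Delta w>0$ on the thin components.

By the *analytic case* we mean that, in addition, $y_d$ and $\psi$ are analytic on $\bar\Omega$ and $\Gamma$ is analytic. Appendix A shows that both kinds of components occur in the analytic case. The method is given neither the position, nor the topology, nor the type of the free boundary.

Under (A1)–(A3) we prove three results.

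1. One step of the method, with degree $k$ on a graded mesh of size $h$, turns a sufficiently accurate control with $L_2$ error $\epsilon$ into one with error $O(h^{k-1}+h^{-1-n/4}\epsilon^{3/2})$ (Theorem 4.2 and Lemma 5.2).
2. For each $k\ge5$, a low order start followed by one quadratic program per mesh level gives the error $O(h^{k-1})$ for the control and the state. The total number of unknowns is $O(h^{-n}|\ln h|^{n-1})$ (Theorem 5.3).
3. In the analytic case, raising the degree for a sufficiently small fixed $h$ gives the error $\exp(-bN^{1/3})$ on polygons and $\exp(-bN^{1/5})$ on polyhedra (Theorem 5.4).

The method enriches the finite element space by truncated powers of local polynomial level set functions. A misplaced level set generates errors that are linear in $\epsilon$, and these must all be removed. Those caused by the discontinuities between cells are absorbed by the box constraints, because the multiplier has positive mass near each point of $\Gamma$. Along a thin component there is a further linear error, which has no counterpart in the membrane obstacle problem with a regular free boundary. We cancel it by one additional penalty term with an explicit weight. No maximum norm estimate for the SIP method is needed, so two and three dimensions are treated together.

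Several ingredients come from earlier work. The discrete Laplacian and the use of its Ritz projection are from [7], and the outline of the error analysis goes back to Falk [15]. Treating $\Gamma$ as an unknown of (1.1)–(1.2) was proposed by Hintermüller and Ring [19] and developed by Frey [16]. For ordinary differential equations, geometric convergence with unknown junction times is reported in [26]. We also borrow enrichment and level set factors [14, 22], cell merging [20], the location of a kink from one-sided fits [2, 17], bounds on Bernstein coefficients [21], and geometric meshes [25]. The additional penalty is a form of the curvature term of semi-infinite programming [5, 18].

Section 2 describes the solution near $\Gamma$ and defines the method. Section 3 contains the tools for the abstract estimate of Section 4, from which the convergence rates are derived in Section 5. Section 6 discusses limitations.

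The constants $c,C>0$ depend only on the continuous problem and on the fixed sets and shape parameter of Section 2.2. The generic constant $\Lambda\ge1$ and the mesh threshold $h_0$ may also depend on $k$. **In the analytic case, $\Lambda\le C^k$ and $h_0$ is independent of $k$.** None of them depends on $h$ or on the input control.

## 2 Continuous and Discrete Problems

### 2.1 The Continuous Problem

We use the following known facts (cf. [7, 9, 13]). There is an $\alpha\in(1/2,1]$ such that

$$
\|z\|_{H^{1+\alpha}(\Omega)}\le C\|\Delta z\|\quad\text{for all }z\in H^1_0(\Omega)\text{ with }\Delta z\in L_2(\Omega).\tag{2.1}
$$

The solution is unique, $\bar y\in W^{2,\infty}_{\rm loc}(\Omega)$ and $\bar u\in H^1_0(\Omega)$. There is a finite measure $\mu\ge0$, supported in the compact set $\mathscr A\subset\Omega$, such that

$$
-\Delta\bar y=\bar u,\qquad-\beta\Delta\bar u=y_d-\bar y-\mu.\tag{2.2}
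$$

(The multiplier in [7] is $-\mu$.) In particular, $\bar u$ belongs to $H^{1+\alpha}$ near $\partial\Omega$.

Let $d$ be a signed distance to $\Gamma$. Near a thick component we choose the sign so that $\mathscr A=\{d\le0\}$. Near a thin component either sign is allowed.

**Lemma 2.1.** *Near $\Gamma$ there are smooth functions $\phi,\chi,G,H$, analytic in the analytic case, such that $\phi$ has the sign of $d$, $\nabla\phi\ne0$, $H>0$, and*

$$
w=\phi^2G+\phi_+^3H,\qquad\Delta\psi+\bar u=\Delta w=\chi+\phi_+.\tag{2.3}
$$

*Near a thick component $G=\chi=0$, and on a thin component*

$$
2G|\nabla\phi|^2=\chi>0.\tag{2.4}
$$

*Moreover $\mu=\beta|\nabla\phi|\,dS|_\Gamma+f\,dx$, where $f\ge0$ is bounded and vanishes outside the interior of $\mathscr A$.*

*Proof.* The function $w\ge0$ is $C^1$ and vanishes on $\Gamma$, so $\nabla w=0$ there. Outside $\mathscr A$ it solves $\beta\Delta^2w+w=\beta\Delta^2\psi+\psi-y_d$. By boundary regularity [1, 23], its restrictions to $\{\pm d>0\}$ have smooth (respectively analytic) extensions $w^\pm$ across $\Gamma$. Near a thick component we take $w^-=0$.

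Put $\chi=\Delta w^-$ and $\phi=\Delta w^+-\Delta w^-$. Since $\bar u\in H^1$, we have $\phi=0$ on $\Gamma$. Hence $w^+-w^-$ vanishes to third order there. Formula (2.2) now gives the representation of $\mu$, with surface density $\beta\,\partial\phi/\partial d$. This density is positive by (A2) and $\mu\ge0$.

We can therefore define $G=w^-/\phi^2$ and $H=(w^+-w^-)/\phi^3$. Applying $\Delta$ gives $2G|\nabla\phi|^2=\chi$ and $6H|\nabla\phi|^2=1$ on $\Gamma$. Finally, (2.4) follows from (A3). □

### 2.2 The Patches

Fix open sets with $\mathscr A\subset D\Subset D_1\Subset\Omega$. One can take $D$ to be the complement of a sufficiently thin boundary strip. Let $\mathcal T_h$ be a partition of $\Omega$ into simplices of diameter at most $h$, possibly with hanging nodes. Each simplex that meets $D_1$ is required to contain a ball of radius $c_0h$, with $c_0>0$ fixed. The other simplices may have any shape.

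Let $k\ge5$, and let $\tilde u\in L_2(\Omega)$ be the input control.

*Step 1.* Mark a vertex $x\in D$ of $\mathcal T_h$ if

$$
\min_{p\in\mathbb P_2}\|\tilde u-p\|_{B(x,2h)}>2h^{2+n/2}.\tag{2.5}
$$

Choose a maximal set $x_1,\dots,x_J$ of marked vertices with mutual distances at least $20h$.

*Step 2.* Let $S$ be the union of the simplices that meet one of the balls $B(x_j,30h)$. Divide it into the *patches*

$$
M_j=\{x\in S:|x-x_j|\le|x-x_i|\text{ for all }i\},
$$

and put $B_j=B(x_j,32h)$. The simplices outside $S$ are called *ordinary*. The *cells* are the patches and the ordinary simplices. A cell is *inner* if it meets $D$, and *outer* otherwise.

*Step 3.* For each unmarked vertex $a$ with $|a-x_j|\le6h$, let $\pi_a\in\mathbb P_k$ be the $L_2(B(a,h))$ projection of $\Delta\psi+\tilde u$. Choose a pair $a,b$ that maximizes $|\nabla(\pi_a-\pi_b)(x_j)|$, ordered so that $|\nabla\pi_b(x_j)|\le|\nabla\pi_a(x_j)|$. Put

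$$
\phi_j=\pi_a-\pi_b,\qquad\chi_j=\pi_b,\qquad\Gamma_j=M_j\cap\{\phi_j=0\}.
$$

The patch is declared *thick* if $\chi_j(x_j)\le h$, and *thin* otherwise.

### 2.3 The Discrete Problem

We define two discontinuous spaces, $W_h$ for the gap and $U_h$ for the control. On an ordinary simplex both local spaces are $\mathbb P_k$. On $M_j$, the functions of $U_h$ are polynomials of degree at most $4k$ on each of the sets $\{\phi_j>0\}$ and $\{\phi_j\le0\}$. The functions of $W_h$ have the form

$$
v=p+\phi_jq+(\phi_j)_+^2r,\qquad p\in\mathbb P_k,\quad q,r\in\mathbb P_{2k}.\tag{2.6}
$$

On a thick patch we require $q=0$. On a thin patch we require $p$ to be constant in the direction $\xi_j=\nabla\phi_j(x_j)$. Thus $W_h\subset U_h$, and the functions of $W_h$ are $C^{1,1}$ on each cell.

The admissible set $K_h\subset W_h$ is defined by two conditions.

- On each inner ordinary simplex, the Bernstein coefficients of $v$ are nonnegative.
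- On each patch, the Bernstein coefficients of $p$ are nonnegative. They are taken with respect to a regular simplex with center $x_j$ and inradius $64h$. This simplex lies in $\mathbb R^n$ for a thick patch and in $x_j+\xi_j^\perp$ for a thin patch.

A *face* $F$ is a planar piece of the common boundary of two cells, or of a cell and $\Omega$. Jumps $[\![\cdot]\!]$ and averages $\{\cdot\}$ are as in [3]. For a cell $K$, let $\kappa_K$ be the smallest number such that

$$
\|v\|_{\partial K}^2\le\kappa_K\|v\|_K^2,\qquad\|\nabla v\|_{\partial K}^2\le\kappa_K\|\nabla v\|_K^2\quad\text{for all }v\in W_h.
$$

The penalty parameter is $\sigma_F=4\max\{\kappa_K:F\subset\partial K\}$. Define

$$
b_h(v,z)=\sum_K\int_K(\Delta v)z\,dx-\sum_{F\not\subset\partial\Omega}\int_F[\![\nabla v]\!]\{z\}\,dS+\sum_F\int_F[\![v]\!]\cdot\big(\{\nabla z\}-\sigma_F[\![z]\!]\big)\,dS,\tag{2.7}
$$

where $\nabla z$ is taken piecewise. If $z$ is also $H^1$ on every cell, integration by parts gives $b_h(v,z)=-a_h(v,z)$, with the SIP form

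$$
a_h(v,z)=\sum_K\int_K\nabla v\cdot\nabla z\,dx-\sum_F\int_F\big(\{\nabla v\}\cdot[\![z]\!]+\{\nabla z\}\cdot[\![v]\!]-\sigma_F[\![v]\!]\cdot[\![z]\!]\big)\,dS.
$$

The discrete Laplacian $\Delta_hv\in U_h$ is defined by

$$
(\Delta_hv,z)=b_h(v,z)\quad\text{for all }z\in U_h.\tag{2.8}
$$

The jumps of $\bar y$ and $\nabla\bar y$ in (2.7) vanish. Therefore

$$
\Delta_h\bar y=-Q_h\bar u,\tag{2.9}
$$

where $Q_h$ is the $L_2$ projection onto $U_h$.

The additional penalty is

$$
s_h(v,v')=\beta\sum_{M_j\text{ thin}}\int_{\Gamma_j}\frac{|\nabla\phi_j|^3}{\chi_j}\,qq'\,dS,\tag{2.10}
$$

where $q$ and $q'$ come from the representations (2.6) of $v$ and $v'$.

Let $\psi_h$ be the cellwise $L_2$ projection of $\psi$ onto $\mathbb P_k$. The discrete problem is

$$
\bar w_h=\operatorname*{argmin}_{w_h\in K_h}\frac12\big[\|\psi_h-w_h-y_d\|^2+\beta\|\Delta_h(\psi_h-w_h)\|^2+s_h(w_h,w_h)\big].\tag{2.11}
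$$

Its output is $\bar y_h=\psi_h-\bar w_h$ and $\bar u_h=-\Delta_h\bar y_h$. We show in Section 3 that the construction is well defined for a sufficiently accurate input.

**Remark 2.2.** Problem (2.11) is a quadratic program whose only constraints are sign conditions on coefficients. Its matrix is $\mathbf M+\beta\mathbf B^{T}\mathbf N^{-1}\mathbf B+\mathbf S$. Here $\mathbf B$ and $\mathbf S$ represent $b_h$ and $s_h$, and $\mathbf M$ and $\mathbf N$ are the mass matrices of $W_h$ and $U_h$. The matrix $\mathbf N$ is block diagonal, so the system matrix is sparse and explicit, as in [7].

**Remark 2.3.** The following observation motivates (2.10). Across a thin component the gap resembles a parabola $g(t)$, whose minimum is $g(0)-g'(0)^2/(2g'')$. Our constraint controls only $g(0)$. The penalty is the omitted term, multiplied by the density of $\mu$.

## 3 Some Technical Tools

In this section and the next, we put

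$$
\epsilon=\|\bar u-\tilde u\|,\qquad\delta_j=h^{-1-n/2}\|\bar u-\tilde u\|_{M_j}+h^k,
$$

and we assume

$$
h\le h_0,\qquad\epsilon\le\Lambda_0^{-1}h^{2+n/2}.\tag{3.1}
$$

Then $\delta_j\le h/\Lambda_0+h^k$. Only finitely many constants $\Lambda$ occur below, and none depends on $\Lambda_0$. By the choice of $\Lambda_0\geq1$ and $h_0$, we may therefore assume for each of them that

$$
\Lambda\delta_j\le h.\tag{3.2}
$$

In the analytic case this is achieved with $\Lambda_0=C^k$ and with $h_0$ independent of $k$.

We will use two elementary estimates. If $B'\subset B$ are balls with radii between $ch$ and $Ch$, the Chebyshev and Markov inequalities give

$$
h^i\|D^ip\|_{\infty,B}\le\Lambda h^{-n/2}\|p\|_{B'}\quad\text{for }p\in\mathbb P_{4k},\ 0\le i\le2.\tag{3.3}
$$

If $g$ is one of the fixed smooth functions of the problem and $\Pi g$ is its Taylor polynomial of degree $k$ at the center of $B$, then

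$$
h^i\|D^i(g-\Pi g)\|_{\infty,B}\le\Lambda h^{k+1},\qquad0\le i\le2.\tag{3.4}
$$

The analogous bound holds on inner simplices, and it holds for $\psi-\psi_h$ on inner cells.

### 3.1 Geometry of the Patches

**Lemma 3.1.** *The following statements hold.*

(i) *Every marked vertex is at distance less than $2h$ from $\Gamma$. Every vertex at distance at most $h$ from $\Gamma$ is marked.*

(ii) *We have $B(x_j,10h)\subset M_j\subset B_j$, $J\le Ch^{1-n}$, $|\partial M_j|\le Ch^{n-1}$ and $ch^{n-1}\le\mu(M_j)\le Ch^{n-1}$. Each patch has a bounded number of neighbors. The ordinary simplices are at distance at least $9h$ from $\Gamma$.*

(iii) *For $0\le t\le h$, the set $M_j\cap\{|d|\le t\}$ has volume at most $Ch^{n-1}t$, and the set $\partial M_j\cap\{|d|\le t\}$ has area at most $Ch^{n-2}t$.*

(iv) *Each patch has the type of the nearby component of $\Gamma$. With a suitable choice of the sign of $d$ on each thin patch,*

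$$
\|D^i(\phi_j-\phi)\|_{\infty,B_j}+\|D^i(\chi_j-\chi)\|_{\infty,B_j}\le\Lambda h^{1-i}\delta_j,\qquad0\le i\le2.\tag{3.5}
$$

*Proof.* (i) If $B(x,2h)$ misses $\Gamma$, the left side of (2.5) is at most $Ch^{3+n/2}+\epsilon$, so $x$ is unmarked.

Suppose $|d(x)|\le h$. On $B(x,2h)$, formula (2.3) shows that $\bar u$ equals an affine function plus $|\nabla\phi(x)|\ell_+$, up to $O(h^2)$. Here $\ell$ is the signed distance to a hyperplane within $h$ of $x$. By scaling and compactness, the $L_2$ distance from $\ell_+$ to $\mathbb P_2$ is at least $ch^{1+n/2}$. Hence $x$ is marked.

(ii) Each point of $\Gamma$ is within $h$ of a marked vertex, and hence within $21h$ of some $x_j$. Points of ordinary simplices are at least $30h$ away from all the $x_j$, which gives the last claim. The other claims follow from the separation of the $x_j$, the shape condition in $D_1$, and Lemma 2.1.

(iii) The volume bound is immediate. By (ii), only faces between two patches $M_i$ and $M_j$ enter the area bound. Such a face is orthogonal to $x_i-x_j$, and

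$$
|x_i-x_j|\ge20h,\qquad|(x_i-x_j)\cdot\nabla d|\le4h+Ch^2\quad\text{on }B_j.
$$

So there is a fixed unit vector parallel to the face along which the derivative of $d$ is at least $1/2$. The area bound follows.

(iv) Let $x_j^\pm$ be the points with $d=\pm3h$ on the normal line through $x_j$. They are within $5h$ of $x_j$. By (i), the vertices nearest to them are unmarked, so Step 3 has candidates on both sides of $\Gamma$.

For every candidate $a$, the ball $B(a,h)\subset M_j$ lies on one side of $\Gamma$. By (2.3), (3.3) and (3.4), the polynomial $\pi_a$ approximates $\chi$ or $\chi+\phi$, according to the side, with the accuracy in (3.5). Thus $|\nabla(\pi_a-\pi_b)(x_j)|$ is at most $\Lambda\delta_j$ for a pair on the same side, and at least $c$ for a pair on opposite sides. The selected pair lies on opposite sides.

Near a thick component $\chi=0$. The ordering then puts $b$ in $\mathscr A$, and $\chi_j(x_j)\le\Lambda h\delta_j\le h$. Near a thin component $\chi_j\ge c>h$ on $B_j$ by (2.4), and we choose the sign of $d$ so that $d(b)<0$. □

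We record three consequences of (3.2) and (3.5). First, $\nabla\phi_j=\xi_j+O(h)$ on $B_j$, with $c\le|\xi_j|\le C$. Hence $\Gamma_j$ is a piece of a graph, has area at most $Ch^{n-1}$, and is transversal to the faces. Second, $\pm\phi_j\ge ch$ on the balls $B(x_j^\pm,h)\subset M_j$. Third, $\phi$ and $\phi_j$ have the same nonzero sign in $M_j$ outside a thin set

$$
Z_j=M_j\cap\{|\phi|\le\Lambda h\delta_j\},\qquad|Z_j|\le\Lambda h^n\delta_j,\quad|Z_j\cap\partial M_j|\le\Lambda h^{n-1}\delta_j.\tag{3.6}
$$

### 3.2 Inverse Estimates

Apply (3.3) on $B(x_j^\pm,h)$ to the two polynomial pieces $z^\pm$ of a function $z\in U_h$. This gives

$$
h^i\|D^iz^\pm\|_{\infty,B_j}\le\Lambda h^{-n/2}\|z\|_{M_j},\qquad0\le i\le2,\tag{3.7}
$$

and the same estimate holds with $\nabla z$ in place of $z$. Since $W_h$ contains the cellwise constants, we also have $\kappa_K\ge|\partial K|/|K|$. Consequently

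$$
ch^{-1}\le\sigma_F\le\Lambda h^{-1}\tag{3.8}
$$

on every face between cells that meet $D_1$.

**Lemma 3.2.** *If $v$ has the form (2.6), then*

$$
\|q\|_{\infty,B_j}+h\|\nabla q\|_{\infty,B_j}+h\|r\|_{\infty,B_j}\le\Lambda h^{-n/2}\|\nabla v\|_{M_j}.\tag{3.9}
$$

*In particular the representation is unique. If the Bernstein coefficients of $p$ are nonnegative, then*

$$
\int_{M_j}p\,d\mu\ge\Lambda^{-1}h^{n-1}\|p\|_{\infty,B_j}.\tag{3.10}
$$

*Proof.* Each point of $B(x_j^+,h)$ is joined to $\{\phi_j=0\}$ by a segment in $B_j$ parallel to $\xi_j$. Along it, the derivative of $\phi_j^2r$ is that of $v^+-v^-$. On a thin patch, the derivative of $\phi_jq$ is that of $v^-$. Integration and (3.7) give

$$
|\phi_jq|+|\phi_j^2r|\le\Lambda h^{1-n/2}\|\nabla v\|_{M_j}\quad\text{on }B(x_j^+,h).
$$

We divide by $\phi_j\ge ch$ and use (3.3) to obtain (3.9).

On $B_j$, all the barycentric coordinates that define the Bernstein basis are at least $1/(2n+2)$. Hence $\min_{B_j}p\ge(2n+2)^{-k}\max_{B_j}p$, and (3.10) follows from Lemma 3.1 (ii). □

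Suppose that a cell $K$ and its neighbors meet $D_1$. Testing (2.8) with the restriction of $\Delta_hv$ to $K$ yields

$$
\|\Delta_hv\|_K\le\|\Delta v\|_K+\Lambda\sum_{F\subset\partial K}\big(h^{-1/2}\|[\![\nabla v]\!]\|_F+h^{-3/2}\|[\![v]\!]\|_F\big).\tag{3.11}
$$

### 3.3 Mesh-Dependent Norms

Let

$$
|\!|\!|v|\!|\!|^2=\sum_K\|\nabla v\|_K^2+\sum_F\big(\sigma_F\|[\![v]\!]\|_F^2+\sigma_F^{-1}\|\{\nabla v\}\|_F^2\big).
$$

Then $|a_h(v,z)|\le2|\!|\!|v|\!|\!|\,|\!|\!|z|\!|\!|$. For $v\in W_h$, the choice of $\sigma_F$ gives $\sum_F\sigma_F^{-1}\|\{\nabla v\}\|_F^2\le\frac14\sum_K\|\nabla v\|_K^2$, and hence

$$
a_h(v,v)\ge\tfrac25|\!|\!|v|\!|\!|^2.\tag{3.12}
$$

**Lemma 3.3.** *For $v\in W_h$ we have $\|v\|\le C|\!|\!|v|\!|\!|$ and $|\!|\!|v|\!|\!|\le C\|\Delta_hv\|$.*

*Proof.* Extend $v^2$ by zero and bound its $L_1$ norm by its total variation. The Cauchy–Schwarz inequality gives

$$
\|v\|^2\le C|\!|\!|v|\!|\!|\Big(\|v\|^2+\sum_K\sum_{F\subset\partial K}\sigma_F^{-1}\|v|_K\|_F^2\Big)^{1/2}\le C|\!|\!|v|\!|\!|\,\|v\|.
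$$

The second estimate follows from this, (3.12) and $a_h(v,v)=-(\Delta_hv,v)$. □

In the opposite direction, (3.7), (3.8) and (3.11) imply

$$
\sum_K\|\Delta_hv\|_K^2\le\Lambda h^{-2}|\!|\!|v|\!|\!|^2\quad\text{for all }v\in W_h,\tag{3.13}
$$

where the sum is over the cells to which (3.11) applies.

The singularities at $\partial\Omega$ enter the analysis only through the quantity

$$
\mathcal E_h^2=\sum_{T\text{ outer}}\ \sum_{\zeta\in\{\bar y,\bar u\}}\ \min_{p\in\mathbb P_k}N_T(\zeta-p)^2,\tag{3.14}
$$

where

$$
N_K(z)^2=\|z\|_{H^1(K)}^2+\sum_{F\subset\partial K}\big(\sigma_F\|z|_K\|_F^2+\sigma_F^{-1}\|\nabla z|_K\|_F^2\big).
$$

Note that $\|z\|^2+|\!|\!|z|\!|\!|^2\le2\sum_KN_K(z)^2$. We abbreviate

$$
\mathcal R=h^{k-1}+h^{-1}\mathcal E_h+h^{-1-n/4}\epsilon^{3/2},\qquad\eta_j=h^{n/2}\big(h^{k-1}+\delta_j^2+h\delta_j^{3/2}\big).
$$

Put $\theta=h^{-2-n/2}\epsilon\le1$. Since $\delta_j-h^k\le h\theta$ and $\sum_jh^{n+2}(\delta_j-h^k)^2\le\epsilon^2$, we have

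$$
\sum_j\eta_j^2\le C\big(h^{2k-2}+\theta^2\epsilon^2+h\theta\epsilon^2\big)\le C\mathcal R^2.\tag{3.15}
$$

### 3.4 The Approximations $y_I$ and $u_I$

We construct $y_I\in\psi_h-W_h$ and $u_I\in U_h$. On outer simplices they are the minimizers in (3.14). On inner cells we put $y_I=\psi_h-w_I$. On an inner ordinary simplex, $w_I$ and $u_I$ are the Taylor polynomials of degree $k$ of $w$ and $\bar u$ at the barycenter. On $M_j$, with $\Pi$ denoting Taylor expansion at $x_j$, we define

$$
\begin{aligned}
w_I&=\phi_jq_I+(\phi_j)_+^2r_I,\qquad q_I=(2\Pi\phi-\phi_j)\Pi G,\quad r_I=(3\Pi\phi-2\phi_j)\Pi H,\\
u_I&=\Pi(\chi-\Delta\psi)+1_{\{\phi_j>0\}}\Pi\phi.
\end{aligned}\tag{3.16}
$$

By (2.3) and (3.4), on $M_j$ we have $\bar u-u_I=e_{0,j}+e_{1,j}$, where

$$
|e_{0,j}|+h|\nabla e_{0,j}|\le\Lambda h^{k+1},\qquad e_{1,j}=\big(1_{\{\phi>0\}}-1_{\{\phi_j>0\}}\big)\phi.\tag{3.17}
$$

The function $e_{1,j}$ is supported in $Z_j$, and it satisfies $|e_{1,j}|\le\Lambda h\delta_j$ and $|\nabla e_{1,j}|\le C$ piecewise.

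**Lemma 3.4.** *The function $w_I$ satisfies the constraints that define $K_h$, and*

$$
\|\bar u-u_I\|+h^{-1}\big(\|\bar y-y_I\|+|\!|\!|\bar y-y_I|\!|\!|\big)+\|\Delta_h(\bar y-y_I)\|_S\le\Lambda\mathcal R.\tag{3.18}
$$

*Proof.* On a patch put $e=\phi-\phi_j$. The identities

$$
\phi^2=\phi_j(2\phi-\phi_j)+e^2,\qquad\phi^3=\phi_j^2(3\phi-2\phi_j)+e^2(\phi+2\phi_j)
$$

give

$$
\begin{aligned}
w-w_I={}&\big[e^2G+\phi_j\big((2\phi-\phi_j)G-q_I\big)\big]\\
&+1_{\{\phi_j>0\}}\big[e^2(\phi+2\phi_j)H+\phi_j^2\big((3\phi-2\phi_j)H-r_I\big)\big]\\
&+\big(1_{\{\phi>0\}}-1_{\{\phi_j>0\}}\big)\phi^3H.
\end{aligned}
$$

By (3.4) and (3.5), the derivatives of order $i\le2$ of the two brackets are bounded by $\Lambda h^{2-i}(\delta_j^2+h^k)$. The last term is supported in $Z_j$, where its piecewise derivatives are bounded by $\Lambda(h\delta_j)^{3-i}$. Both $w$ and $w_I$ belong to $W^{2,\infty}(M_j)$, so the piecewise derivatives of $w-w_I$ are its weak derivatives.

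We add the error of $\psi_h$ and use (3.6), (3.8) and (3.17) to find

$$
h^{-1}N_{M_j}(\bar y-y_I)+\|\Delta(\bar y-y_I)\|_{M_j}+\|\bar u-u_I\|_{M_j}\le\Lambda\eta_j.
$$

On an inner ordinary simplex, $N_T(\bar y-y_I)+N_T(\bar u-u_I)\le\Lambda h^{k+n/2}$. Summation, (3.11), (3.14) and (3.15) prove (3.18).

We turn to the constraints. On a patch the component $p$ of $w_I$ is zero. An ordinary simplex $T$ either lies in $\mathscr A$, in which case $w_I=0$, or is disjoint from $\mathscr A$. In the second case let $x_T$ be its barycenter. The Bernstein coefficients of $w_I$ are the values of its polar form at the vertices, so they are at least

$$
w(x_T)-\sum_{i=1}^k\frac{h^i}{i!}\|D^iw(x_T)\|,\tag{3.19}
$$

where the norm is that of a multilinear form.

Near $\Gamma$, on the side containing $T$, we have $w=\gamma|d|^m$ with $m\in\{2,3\}$ and a smooth $\gamma\ge c$. Let $t=|d(x_T)|\ge9h$. Then

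$$
\frac1{i!}\|D^iw(x_T)\|\le\gamma(x_T)\binom mi t^{m-i}(1+Ct)\quad\text{for }i\le m.
$$

The terms with $i>m$ in (3.19) sum to $O(h^{m+1})$, uniformly in $k$ in the analytic case. Since $(10/9)^3-1<1/2$, expression (3.19) is positive when $t$ is below a fixed threshold and $h\le h_0$. At larger distances from $\Gamma$, we have $w(x_T)\ge c$ and the sum in (3.19) is $O(h)$. □

### 3.5 An Admissible Comparison Function

Near $\partial\Omega$ the function $\Delta_hy_I$ need not be close to $\Delta\bar y$. There we use a Ritz projection instead.

**Lemma 3.5.** *There is a $w_h^*\in K_h$ that equals $w_I$ on the inner cells, such that $y_h^*=\psi_h-w_h^*$ satisfies*

$$
\|\bar y-y_h^*\|+|\!|\!|\bar y-y_h^*|\!|\!|+\|\Delta_hy_h^*+u_I\|\le\Lambda\mathcal R.\tag{3.20}
$$

*Proof.* Define $y_R\in\psi_h-W_h$ by $a_h(y_R-\bar y,z)=0$ for all $z\in W_h$. Then $z_R=y_I-y_R$ belongs to $W_h$. By (3.12) and (3.18), we have $|\!|\!|z_R|\!|\!|\le\Lambda h\mathcal R$. The local spaces of $W_h$ and $U_h$ agree on ordinary simplices, so

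$$
\Delta_hy_R=\Delta_h\bar y\quad\text{outside }S.\tag{3.21}
$$

Fix a Lipschitz function $\omega$ with compact support in $D_1$ that equals $1$ near $\bar D$. Let $\omega_h$ be the cellwise constant function obtained by evaluating $\omega$ at one point of each cell. Put

$$
y_h^*=y_R+\omega_hz_R.
$$

This equals $y_I$ on the inner cells, so $w_h^*\in K_h$ by Lemma 3.4.

The jumps of $\omega_h$ are $O(h)$. By (3.8), the trace inverse estimate and Lemma 3.3,

$$
|\!|\!|\omega_hz_R|\!|\!|\le\Lambda\big(|\!|\!|z_R|\!|\!|+\|z_R\|\big)\le\Lambda h\mathcal R.
$$

This bounds the first two terms of (3.20). Next, (3.13), (3.18) and (3.21) give

$$
\|\Delta_h(y_h^*-\bar y)\|\le\|\Delta_h(\omega_hz_R)\|+\|\Delta_hz_R\|_S+\|\Delta_h(y_I-\bar y)\|_S\le\Lambda\mathcal R.
$$

Finally, $\Delta_h\bar y+u_I=Q_h(u_I-\bar u)$ by (2.9), and this is bounded by (3.18). □

## 4 An Abstract Error Estimate

The next lemma shows that no error linear in $\epsilon$ survives.

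**Lemma 4.1.** *Let $w_h\in K_h$ and $v=w_h-w_h^*$. Then*

$$
(\bar y-y_d,v)-\beta(u_I,\Delta_hv)-s_h(w_h^*,v)\le\Lambda\mathcal R\,|\!|\!|v|\!|\!|.\tag{4.1}
$$

*Proof.* By Lemma 3.1 (iii), $\Gamma$ meets the faces in a set of zero area. Cellwise integration by parts in (2.2) therefore gives

$$
\beta a_h(v,\bar u)=(y_d-\bar y,v)-\int v\,d\mu.
$$

Since $b_h(v,\bar u)=-a_h(v,\bar u)$, the left side of (4.1) equals

$$
\Big[-\int v\,d\mu-s_h(w_h^*,v)\Big]+\beta\,b_h(v,\bar u-u_I)=T_1+\beta T_2.\tag{4.2}
$$

On $M_j$ we write $v=p_j+\phi_jq_j+(\phi_j)_+^2r_j$, and we put $g_j=\|\nabla v\|_{M_j}$. The component $p$ of $w_h^*$ is zero, so the Bernstein coefficients of $p_j$ are nonnegative.

*Estimate of $T_1$.* An ordinary simplex that meets the support of $\mu$ lies in $\mathscr A$. There $v=w_h\ge0$, so its contribution is nonpositive.

On a patch, the contribution of $p_j$ is bounded by (3.10). On the support of $\mu$ we have $\phi\le0$, and hence $(\phi_j)_+\le\Lambda h\delta_j$. By (3.9),

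$$
\Big|\int_{M_j}(\phi_j)_+^2r_j\,d\mu\Big|\le\Lambda h^{n+1}\delta_j^2\|r_j\|_{\infty,B_j}\le\Lambda\eta_jg_j.\tag{4.3}
$$

It remains to consider $q_j$ on a thin patch. Let $e=\phi-\phi_j$ and $X=e\,q_j\nabla\phi$. Let $\mathbf n$ and $\mathbf n_j$ be the unit vectors in the directions of $\nabla\phi$ and $\nabla\phi_j$. Since $\phi_j=-e$ on $\Gamma$, Lemma 2.1 gives

$$
-\int_{M_j}\phi_jq_j\,d\mu=\beta\int_{\Gamma\cap M_j}X\cdot\mathbf n\,dS.\tag{4.4}
$$

By (3.5) and (3.9), we have $|X|+h|\operatorname{div}X|\le\Lambda h^{1-n/2}\delta_jg_j$. Apply the divergence theorem on $M_j\cap\{\phi>0\}$ and on $M_j\cap\{\phi_j>0\}$, and subtract. In view of (3.6),

$$
\Big|\int_{\Gamma\cap M_j}X\cdot\mathbf n\,dS-\int_{\Gamma_j}X\cdot\mathbf n_j\,dS\Big|\le\int_{Z_j}|\operatorname{div}X|\,dx+\int_{Z_j\cap\partial M_j}|X|\,dS\le\Lambda h^{n/2}\delta_j^2g_j.\tag{4.5}
$$

On $\Gamma_j$ we have $\phi=e$ and $|d|\le\Lambda h\delta_j$. Hence (2.4), (3.4), (3.5) and (3.16) imply

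$$
|q_I-2eG|\le\Lambda h^{k+1},\qquad\Big|\frac{2G|\nabla\phi_j|^2}{\chi_j}-1\Big|+\big|\nabla\phi\cdot\mathbf n_j-|\nabla\phi_j|\big|\le\Lambda\delta_j.
$$

It follows that

$$
\Big|X\cdot\mathbf n_j-\frac{|\nabla\phi_j|^3}{\chi_j}q_Iq_j\Big|\le\Lambda\big(h\delta_j^2+h^{k+1}\big)\|q_j\|_{\infty,B_j}\quad\text{on }\Gamma_j.\tag{4.6}
$$

By (4.5) and (4.6), the contribution of $M_j$ to $s_h(w_h^*,v)$ cancels (4.4) up to $\Lambda\eta_jg_j$. We sum over $j$ and use (3.15). With $\Lambda_1$ denoting the constant in (3.10), we obtain

$$
T_1\le-\Lambda_1^{-1}h^{n-1}\sum_j\|p_j\|_{\infty,B_j}+\Lambda\mathcal R\,|\!|\!|v|\!|\!|.\tag{4.7}
$$

*Estimate of $T_2$.* Write $\bar u-u_I=e_{\rm ord}+\sum_j(e_{0,j}+e_{1,j})$, where $e_{\rm ord}$ is the restriction to the ordinary simplices and each term is extended by zero. First,

$$
|b_h(v,e_{\rm ord})|=|a_h(v,e_{\rm ord})|\le\Lambda(h^k+\mathcal E_h)|\!|\!|v|\!|\!|.
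$$

Inserting (3.17) into (2.7), and using (3.7) and (3.8), gives

$$
\sum_j|b_h(v,e_{0,j})|\le\Lambda h^k|\!|\!|v|\!|\!|.
$$

The integrals in $b_h(v,e_{1,j})$ extend only over $Z_j$ and $Z_j\cap\partial M_j$. The latter set meets only faces between patches. Write $i\sim j$ if $M_i$ is $M_j$ or one of its neighbors. By (3.7), on $M_i$ we have $|\nabla v|+h|\Delta v|\le\Lambda h^{-n/2}g_i$. Together with (3.6) and $|e_{1,j}|\le\Lambda h\delta_j$, this bounds the first two sums of (2.7) by

$$
\Lambda h^{n/2}\delta_j^2\sum_{i\sim j}g_i.
$$

In the third sum, $|\{\nabla e_{1,j}\}-\sigma_F[\![e_{1,j}]\!]|\le\Lambda$. On $Z_j\cap\partial M_i$ we have $|\phi_i|\le\Lambda h(\delta_i+\delta_j)$. By (3.9), the trace of $v$ from $M_i$ therefore satisfies

$$
|v|\le\|p_i\|_{\infty,B_i}+\Lambda h^{1-n/2}(\delta_i+\delta_j)g_i\quad\text{on }Z_j\cap\partial M_i.
$$

Multiplying by the area in (3.6), we arrive at

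$$
|b_h(v,e_{1,j})|\le\Lambda\sum_{i\sim j}\Big(h^{n-1}\delta_j\|p_i\|_{\infty,B_i}+(\eta_i+\eta_j)g_i\Big).
$$

Each patch has a bounded number of neighbors, so

$$
\beta|T_2|\le\Lambda\big(\max_j\delta_j\big)h^{n-1}\sum_j\|p_j\|_{\infty,B_j}+\Lambda\mathcal R\,|\!|\!|v|\!|\!|.\tag{4.8}
$$

By (3.2), the first term of (4.8) is absorbed by the negative term of (4.7). □

We measure the error by

$$
\operatorname{err}=\|\bar u-\bar u_h\|+\|\bar y-\bar y_h\|+|\!|\!|\bar y-\bar y_h|\!|\!|.
$$

**Theorem 4.2.** *Assume (A1)–(A3), and let $k\ge5$. There are constants $h_0$, $\Lambda_0$ and $\Lambda$ with the following property. If $h\le h_0$ and $\epsilon=\|\bar u-\tilde u\|\le\Lambda_0^{-1}h^{2+n/2}$, then the construction of Sections 2.2 and 2.3 is well defined, problem (2.11) has a unique solution, and*

$$
\operatorname{err}\le\Lambda\big(h^{k-1}+h^{-1}\mathcal E_h+h^{-1-n/4}\epsilon^{3/2}\big).\tag{4.9}
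$$

*In the analytic case, $h_0$ is independent of $k$ and $\Lambda_0,\Lambda\le C^k$.*

*Proof.* The construction is well defined by Lemmas 3.1 and 3.2. Since $\chi_j>0$ on thin patches, $s_h$ is positive semidefinite. The functional in (2.11) is thus strictly convex and coercive, and it has a unique minimizer on $K_h$.

Let $v=\bar w_h-w_h^*=y_h^*-\bar y_h$. The optimality of $\bar w_h$ gives

$$
(\bar y_h-y_d,v)+\beta(\Delta_h\bar y_h,\Delta_hv)-s_h(\bar w_h,v)\ge0.
$$

We substitute $\bar y_h=y_h^*-v$ and $\bar w_h=w_h^*+v$ to obtain

$$
\begin{aligned}
\|v\|^2+\beta\|\Delta_hv\|^2+s_h(v,v)\le{}&(y_h^*-\bar y,v)+\beta(\Delta_hy_h^*+u_I,\Delta_hv)\\
&+(\bar y-y_d,v)-\beta(u_I,\Delta_hv)-s_h(w_h^*,v).
\end{aligned}
$$

By Lemmas 3.3, 3.5 and 4.1, the right side is at most $\Lambda\mathcal R\|\Delta_hv\|$. Hence $\|v\|+|\!|\!|v|\!|\!|+\|\Delta_hv\|\le\Lambda\mathcal R$. Since

$$
\bar u-\bar u_h=(\bar u-u_I)+(u_I+\Delta_hy_h^*)-\Delta_hv,
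$$

estimate (4.9) follows from (3.18) and (3.20). □

## 5 Concrete Error Estimates

### 5.1 Graded Meshes

It remains to make $\mathcal E_h$ small with few simplices. Let $\Sigma$ be the set of corners of $\Omega$ if $n=2$, and the union of its closed edges if $n=3$. Let $\rho$ be the distance to $\Sigma$, and let $\rho_*$ be the distance to the vertices of $\Omega$.

Fix a coarse triangulation that resolves $\Sigma$ and whose simplices touching $\Sigma$ do not meet $D_1$. After one barycentric subdivision, each coarse simplex has one of three types.

- Type 0 does not meet $\Sigma$.
- Type V meets $\Sigma$ only in one of its vertices $a_0$.
- Type E, for $n=3$, meets $\Sigma$ in one of its edges $[a_0,a_1]$, where $a_1$ is not a vertex of $\Omega$. We denote the direction of this edge by $\tau$.

The following is a pointwise form of the familiar weighted regularity estimates (cf. [12]).

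**Lemma 5.1.** *There is a $\lambda\in(0,1/4]$, depending only on $\Omega$, such that for $\zeta\in\{\bar y,\bar u\}$ and $i,j\ge0$,*

$$
|D^i\zeta|\le C_i\,\rho^{\lambda-i}\quad\text{in }\Omega\setminus D,\tag{5.1}
$$

$$
|D^i\partial_\tau^j\zeta|\le C_{i+j}\,\rho^{\lambda-i}\rho_*^{-j}\quad\text{in coarse simplices of type E}.\tag{5.2}
$$

*In the analytic case one can take $C_i=C^{i+1}i!$.*

*Proof.* Outside $\mathscr A$, the pair $(\bar y,\bar u)$ solves the constant coefficient system (2.2) with $\mu=0$ and zero boundary values. By (2.1) and the Sobolev embedding, it is Hölder continuous near $\partial\Omega$, so $|\zeta|\le C\rho^\lambda$. In a ball of radius $c\rho(x)$ about $x$, the boundary is empty or flat. The scaled local estimates of [1, 23] give (5.1).

Estimate (5.2) follows from (5.1) where $\rho\ge c\rho_*$. At any other point $x$, there is a ball of radius comparable to $\rho_*(x)$, centered at the nearest point of the edge, in which $\Omega$ is a wedge invariant under translation along $\tau$. In this ball $|\zeta|\le C\rho_*^\lambda$, and the derivatives $\partial_\tau^j(\bar y,\bar u)$ solve the same boundary value problem with datum $\partial_\tau^jy_d$.

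Difference quotients and $j$ applications of the Caccioppoli inequality on nested balls bound their root mean square on a smaller ball by $C_j\rho_*^{\lambda-j}$. The boundary Hölder estimate then gives $|\partial_\tau^j\zeta|\le C_j\rho_*^{-j}\rho^\lambda$, after decreasing $\lambda$ if necessary. The argument for (5.1), applied to $\partial_\tau^j(\bar y,\bar u)$, now proves (5.2). In the analytic case the two steps contribute the factors $C^{j+1}j!$ and $C^{i+1}i!$. □

We now define a mesh $\mathcal T_{h,k}$. Put

$$
L=\lceil\lambda^{-1}(k+1)\log_2(1/h)\rceil,\qquad\varrho=2^{-L},
$$

and let $I_i=[2^{-i-1},2^{-i}]$ for $0\le i<L$ and $I_L=[0,\varrho]$. Let $m\approx1/h$ be an even integer, large enough that the simplices below have diameter at most $h$.

Identify each coarse simplex affinely with $\{1\ge t_1\ge\dots\ge t_n\ge0\}$, so that $a_0$ is the origin and, for type E, $a_1=(1,0,0)$. Cover it by the following grids of boxes, anchored at the origin.

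- For type 0, use cubes of side $1/m$.
- For type V, use cubes of side $2^{-i}/m$ where $t_1\in I_i$.
- For type E, use boxes with sides $2^{-i}/m$, $2^{-j}/m$, $2^{-j}/m$ where $t_1\in I_i$ and $t_2\in I_j$, $j\ge i$.

Split each box into its $n!$ Kuhn simplices, and keep those inside the coarse simplex. They form a partition of it. Indeed, Kuhn simplices respect a plane $t_l=t_{l+1}$ whenever the two side lengths agree, and $t_1\ge t_2$ is automatic when $j>i$. The requirements of Section 2.2 are satisfied.

**Lemma 5.2.** *On $\mathcal T_{h,k}$, for $h\le h_0$, we have*

$$
\mathcal E_h\le\Lambda h^k,\qquad N:=\dim W_h+\dim U_h\le Ck^{2n-1}h^{-n}|\ln h|^{n-1}.\tag{5.3}
$$

*Proof.* There are $O(L^{n-1})$ blocks, each with $O(m^n)$ simplices, and each cell carries $O(k^n)$ unknowns. This proves the bound for $N$.

We have $\rho\approx1$ for type 0, $\rho\approx t_1$ for type V, and $\rho\approx t_2$ and $\rho_*\ge ct_1$ for type E. Thus $\tilde\rho=\max(\rho,\varrho)$ varies by a bounded factor on each simplex $T$, and the inradius of $T$ is comparable to $h\tilde\rho$. On any simplex,

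$$
\frac{|\partial T|}{|T|}\le\kappa_T\le\frac{(k+1)(k+n)}n\,\frac{|\partial T|}{|T|}
$$

by [27]. Therefore, on outer simplices,

$$
|\partial T|\le\frac{C|T|}{h\tilde\rho},\qquad\frac c{h\tilde\rho}\le\sigma_F\le\frac{Ck^2}{h\tilde\rho}.\tag{5.4}
$$

The *last layer* consists of the simplices with $i=L$ for type V and $j=L$ for type E. Let $T$ be an outer simplex that is not in the last layer. The difference of two points of $T$ has the form $s\tau+\xi$, with $|s|\le Ch\rho_*$ and $|\xi|\le Ch\rho$, where $s=0$ except for type E. By Lemma 5.1, the Taylor polynomial $p$ of $\zeta$ at the barycenter satisfies

$$
|\zeta-p|\le\Lambda h^{k+1}\rho^\lambda,\qquad|\nabla(\zeta-p)|\le\Lambda h^k\rho^{\lambda-1}\quad\text{on }T.
$$

With (5.4) this gives $N_T(\zeta-p)^2\le\Lambda h^{2k}\int_T\rho^{2\lambda-2}\,dx$. The function $\rho^{2\lambda-2}$ is integrable over $\Omega$.

In the last layer we take $p=0$. This layer lies in $\{\rho\le C\varrho\}$, has volume $O(\varrho^2)$, and contains $O(h^{-n}L)$ simplices. By (5.1) and (5.4), the terms $\|\zeta\|_{H^1(T)}^2$ and $\sigma_F\|\zeta\|_F^2$ sum to at most $Ck^2h^{-2}\varrho^{2\lambda}$.

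Since $\zeta\in H^{1+\alpha}$ near $\partial\Omega$, the trace theorem on hyperplanes gives $\|\nabla\zeta\|_{\partial T}\le C$. The remaining terms therefore sum to at most $Ch^{1-n}L\varrho\le Ch^{-2}\varrho^{2\lambda}$. Finally, $\varrho^{2\lambda}\le h^{2k+2}$. □

### 5.2 Convergence of Arbitrary Order

The iteration needs a starting control. On quasi-uniform meshes in two and three dimensions, the $P_1$ methods of [9] approximate $\bar u$ in $L_2(\Omega)$ with error $O(|\ln h|^{1/2}h+h^\alpha)$, using $O(h^{-n})$ unknowns. In two dimensions one can also use [7, Theorem 5.2]. We only need the weaker bound $O(h^{1/2})$.

**Theorem 5.3.** *Assume (A1)–(A3), and fix $k\ge5$. Let $h_i=2^{-i}$, let $h=h_\ell$ be the target mesh size, and let $\ell_0=\lfloor\ell/(2k-2)\rfloor$. Start from a control with $L_2$ error at most $C_0h^{1/2}$, where $C_0$ is fixed. Solve (2.11) on $\mathcal T_{h_i,k}$ for $i=\ell_0,\dots,\ell$, each time using the latest control as the input.*

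*For all sufficiently large $\ell$, every step is well defined and the final output satisfies*

$$
\operatorname{err}\le C_kh^{k-1}.\tag{5.5}
$$

*The quadratic programs together have at most $C_kh^{-n}|\ln h|^{n-1}$ unknowns. On the last level, the surfaces $\Gamma_j$ lie within distance $C_kh^{k-1-n/2}$ of $\Gamma$. Here $C_k$ is independent of $\ell$.*

*Proof.* By Theorem 4.2 and Lemma 5.2, a step on level $i$ whose input satisfies (3.1) has error at most $\Lambda_2(h_i^{k-1}+h_i^{-1-n/4}\epsilon^{3/2})$, with $\Lambda_2$ independent of $i$. Let $\Lambda_3=\max(C_0,2^k\Lambda_2)$. We claim that the input on level $i$ satisfies $\epsilon\le\Lambda_3h_i^{k-1}$.

This holds for $i=\ell_0$, because $h^{1/2}\le h_{\ell_0}^{k-1}$. Suppose it holds on level $i$. Since $k\ge5$ and $n\le3$,

$$
\theta=h_i^{-2-n/2}\epsilon\le\Lambda_3h_{\ell_0}^{1/2}.
$$

The right side tends to zero as $\ell\to\infty$. For large $\ell$, condition (3.1) therefore holds and $\theta^{1/2}\Lambda_3\le1$. The error on level $i$ is then at most

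$$
\Lambda_2\big(h_i^{k-1}+\theta^{1/2}\epsilon\big)\le2\Lambda_2h_i^{k-1}\le\Lambda_3h_{i+1}^{k-1}.
$$

This proves the claim and (5.5). The number of unknowns is obtained by summing (5.3) over the levels. The last assertion follows from (3.5). □

### 5.3 Exponential Convergence

**Theorem 5.4.** *Assume (A1)–(A3) in the analytic case. There is an $h_*>0$ such that the following holds for every fixed $h\le h_*$. Start from a control with $L_2$ error at most $h^{21/2}$. Solve (2.11) on $\mathcal T_{h,k}$ for $k=22,23,\dots$, each time using the latest control as the input.*

*Every step is well defined, and the output of degree $k$ satisfies*

$$
\operatorname{err}\le h^{k/2}\le\exp\big(-bN^{1/(2n-1)}\big),\tag{5.6}
$$

*where $N$ is the number of unknowns in that step and $b>0$ is independent of $k$.*

*Proof.* By Theorem 4.2 and Lemma 5.2, there is a constant $A\ge1$ such that, for all $k\ge5$ and $h\le h_0$,

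$$
\epsilon\le A^{-k}h^4\quad\Longrightarrow\quad\operatorname{err}\le A^k\big(h^{k-1}+h^{-2}\epsilon^{3/2}\big).
$$

Choose $h_*\le h_0$ so that $Ah_*^{1/8}\le1/2$. Suppose that $k\ge22$ and $\epsilon\le h^{(k-1)/2}$. Then $\epsilon\le h^{k/8}h^4\le A^{-k}h^4$, and

$$
\operatorname{err}\le A^kh^{k/2}\big(h^{k/2-1}+h^{(k-11)/4}\big)\le2(Ah^{1/8})^kh^{k/2}\le h^{k/2}.
$$

This is the hypothesis on the input for degree $k+1$. The first inequality in (5.6) follows by induction, and the second follows from (5.3). □

The starting control is computed once, at a cost independent of the final degree. For small $h$, it is supplied by Theorem 5.3 with $k=12$.

**Remark 5.5.** Let $y(\bar u_h)\in H^1_0(\Omega)$ solve $-\Delta y=\bar u_h$. By (2.1), we have $\|\bar y-y(\bar u_h)\|_{L_\infty(\Omega)}\le C\|\bar u-\bar u_h\|$. Thus the state produced by the computed control converges uniformly at the rates (5.5) and (5.6). Its violation of the constraint $y\le\psi$ obeys the same bounds.

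## 6 Concluding Remarks

For a smooth nondegenerate free boundary, box constraints impose no limit on the order of convergence. This holds on nonconvex polygons and polyhedra, and for contact along hypersurfaces as well as on regions. In the analytic case the exponents $1/3$ and $1/5$ are those known for the Poisson equation without constraints (cf. [25]).

The results are asymptotic. We have not optimized the thresholds and degrees, and we report no numerical experiments. We assume exact integration, including on the curved sets defined by $\phi_j$, and exact solution of the quadratic programs. Our counts concern unknowns; we make no claim about conditioning or about the iteration numbers of a solver.

The theorems do not cover free boundaries with junctions, thin contact sets with a boundary, or points where (A2) or (A3) fails. In those situations the solution need not have the form (2.3), and other enrichment functions would be needed.

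## A Examples with Analytic Data

We show that thick and thin components both occur in the analytic case. Let $\Omega=(-2,2)^2$. Let $g$ be the radial solution of $\beta\Delta^2g+g=0$ in $\{|x|>0\}$ with $g=g'=g''=0$ and $g'''=1$ at $|x|=1$. As $\beta\to\infty$, its profile converges in $C^3[1,3]$ to the solution of $\Delta g=\ln|x|$ with the same initial values. Hence $g>0$ for $1<|x|\le3$ if $\beta$ is large.

Take $w_0=0$ or $w_0=(1-|x|^2)^2$, and put $w=w_0+1_{\{|x|>1\}}g$. Let $P_i$ denote Hermite interpolation in the $i$-th coordinate at $\pm2$, including derivatives up to order two. The function

$$
\psi=(P_1+P_2-P_1P_2)w
$$

is analytic on $\bar\Omega$, and it agrees with $w$ on $\partial\Omega$ together with its first and second derivatives. Define

$$
y_d=\beta\Delta^2(\psi-w_0)+\psi-w_0.
$$

Then $\bar y=\psi-w$ and $\bar u=-\Delta\bar y$ vanish on $\partial\Omega$ and satisfy (2.2) with $\mu=\beta\,dS$ on the unit circle. Since $w\ge0$ and $w=0$ on this circle, the pair is optimal. For $w_0=0$ the active set is the closed unit disc. For $w_0=(1-|x|^2)^2$ it is the unit circle, on which $\Delta w=8$. Assumptions (A1)–(A3) hold in both cases.
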